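\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate,1]{label=\alph*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\img}{img}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Which Nonsmooth Problems Admit the Linear Independence Kink Qualification?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
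\maketitle

\begin{abstract}
The linear independence kink qualification (LIKQ) makes first-order optimality
of an abs-smooth function decidable in polynomial time. It is known to hold for
an open and dense set of evaluation procedures. A given function has many
evaluation procedures, and this paper studies when one of them satisfies LIKQ.
For piecewise linear functions and their compositions with generic smooth maps,
the smallest attainable rank defect is shown to be the least number of absolute
values needed for the directional derivative minus the number of its nonlinear
directions. A Lov\'asz extension admits LIKQ if and only if it is computed by a
comparator network without cycles. Min-max functions and and/or-constraints
admit LIKQ if and only if the underlying Boolean function is read-once. This
remains true if any number of auxiliary variables and constraints is allowed,
provided that tangent directions are preserved. In the same setting, the total
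variation of an image requires exponentially many switches or inequalities.
Finally, in every dimension \(n\ge2\), a set of abs-smooth functions that is
open and dense in the Lipschitz topology admits no such formulation.
\end{abstract}

\section{Introduction}

Many nonsmooth functions are evaluated by programs that combine smooth
operations with absolute values, minima and maxima. Following
Griewank~\cite{Gri13}, such a program can be written as
\[
  \varphi(x)=f(x,|z|,z),\qquad z=c(x,|z|,z),
\]
where \(f\) and \(c\) are smooth and the second equation can be solved line by
line. The function \(\varphi\) is then called abs-smooth. In general it is
co-NP-hard to test first-order minimality of a point, already for piecewise
linear functions, see~\cite{TS25}. Griewank and Walther~\cite{GW16} showed that
the test reduces to linear algebra if the vanishing components of \(z\) have
independent derivatives. This is the \emph{linear independence kink
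qualification (LIKQ)}, and much of the theory of abs-smooth optimization rests
on it.

How restrictive this assumption is was investigated by Baumg\"artner, Bethke,
Shyshkanova and Walther~\cite{BBSW24}. They proved that LIKQ holds at all
feasible points for an open and dense set of problems when every line of \(c\)
and every constraint may be perturbed. They also point out that the pair
\((f,c)\) is far from being determined by \(\varphi\). In a model, however,
the nonsmooth structure is usually prescribed and only the smooth data are
subject to chance. Consider the median of three smooth functions
\(F_1,F_2,F_3\) on the plane. The three curves \(F_i=F_j\) can meet in a point,
and they continue to do so after the \(F_i\) are perturbed. The obvious program
has three active switches there and violates LIKQ. Perturbing the program
restores LIKQ, but the result is no longer the median of the data. The
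remaining option is to rewrite the program, possibly with additional variables
and constraints. The subject of this paper is when that can succeed.

Four answers are given. First, the least rank defect among all evaluation
procedures of a piecewise linear function \(\psi\) is \(s(\psi)-d(\psi)\). Here
\(s(\psi)\) is the least number of absolute values that suffices to compute
\(\psi\), and \(d(\psi)\) is the codimension of the space along which \(\psi\)
is linear (Theorem~\ref{thm:defect}). The formula carries over to compositions
with generic smooth maps. Second, the functions of defect zero are listed
completely among the Lov\'asz extensions, a class that contains quantiles, sums
of largest entries, total variation and all min-max expressions
(Theorem~\ref{thm:forest}). Third, auxiliary variables are admitted. For min-max
expressions they never help: LIKQ is attainable exactly if the expression can
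be rewritten so that no argument occurs twice (Theorem~\ref{thm:readonce}). For
convex piecewise linear functions they always help, at a cost that is
determined up to a factor of two and can be exponential
(Theorem~\ref{thm:convex}). Fourth, these obstructions persist on open sets of
data, and in the space of abs-smooth \emph{functions} it is the failure of LIKQ
that is generic (Theorems~\ref{thm:data}--\ref{thm:functions}).

Earlier work compares particular formulations. In~\cite{HKS21}, LIKQ is shown to
be equivalent to the LICQ for an associated mathematical program with
complementarity constraints (MPCC) and to be preserved by a slack
reformulation. Its independence of the convention for the arguments of \(c\) is
recalled in~\cite[Section~1]{BBSW24}, and reformulations of or-constraints are
compared in~\cite{Meh19}. Min-max functions and disjunctive constraints also
have nondegeneracy theories of their own~\cite{APS97,Meh20}. These results do
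not decide whether some formulation with LIKQ exists. The condition on tangent
directions used below is modeled on the one of Levin, Kileel and
Boumal~\cite{LKB25} for smooth parametrizations, and the question of the size
of a formulation goes back to Yannakakis~\cite{Yan91}. Reading a program off
the kinks of its function is an idea familiar from the identification of ReLU
networks~\cite{RK20}. The combinatorial tool in Section~\ref{sec:extended} is
the characterization of read-once functions due to Gurvich~\cite{Gur77} and
Karchmer et al.~\cite{Kar+93}.

Sections~\ref{sec:abs} and~\ref{sec:poly} collect what is needed from
abs-smooth optimization and polyhedral geometry. Section~\ref{sec:complexity}
treats evaluation procedures, and Section~\ref{sec:extended} treats
formulations with auxiliary variables. The consequences for genericity are
drawn in Section~\ref{sec:generic}. Section~\ref{sec:conclusion} states what
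remains open.

Throughout, \([k]=\{1,\dots,k\}\), the indicator vector of \(S\subseteq[k]\) is
\(\one_S\), and \(\one=\one_{[k]}\). The absolute value of a vector is taken
componentwise and \(t^\pm=\max(\pm t,0)\). An index set as a subscript selects
components or rows. The directional derivative of \(\varphi\) is
\(\varphi'(x;\cdot)\), and \(T_xX\) is the Bouligand tangent cone of \(X\) at
\(x\). Sums of sets are Minkowski sums.

\section{Prerequisites from abs-smooth optimization}\label{sec:abs}

A \emph{switching function} is a \(C^1\) map
\(c\colon\R^n\times\R^s\times\R^s\to\R^s\) such that \(c_i(x,y,z)\) does not
depend on \(y_j\) and \(z_j\) for \(j\ge i\). The equation \(z=c(x,|z|,z)\)
then has a unique solution \(z=z(x)\). For a \(C^1\) function \(f\), the pair
\((f,c)\) is an \emph{evaluation procedure} of \(\varphi\) near \(\bar x\) if
\(\varphi(x)=f(x,|z(x)|,z(x))\) near \(\bar x\). An \emph{abs-smooth feasible
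set} has the form
\[
  M=\{x\in\R^n : g(x,|z(x)|,z(x))\ge0,\ h(x,|z(x)|,z(x))=0\}
\]
with \(C^1\) maps \(g\) and \(h\). Requiring only one derivative strengthens the
negative results. All procedures constructed below are as smooth as their data.

Given \(\bar x\in M\), let \(\alpha\) and \(\beta\) be the index sets of the
vanishing components of \(z\) and \(g\). With
\(\Sigma=\diag(\sign z(\bar x))\), set
\[
  J_z=(I-\D_2c\,\Sigma-\D_3c)^{-1}\D_1c,\qquad
  J_g=\D_1g+(\D_2g\,\Sigma+\D_3g)J_z,
\]
and define \(J_h\) in the same way as \(J_g\).

\begin{definition}[LIKQ and defect]
\emph{LIKQ} holds at \(\bar x\) if the rows of \((J_z)_\alpha\),
\((J_g)_\beta\) and \(J_h\) are linearly independent. In the absence of
constraints, the \emph{defect} of \((f,c)\) at \(\bar x\) is
\(|\alpha|-\rank(J_z)_\alpha\). The smallest defect among all evaluation
procedures of \(\varphi\) near \(\bar x\), with any number \(s\) of switches,
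is denoted by \(\dfc(\varphi,\bar x)\).
\end{definition}

Thus \(\dfc(\varphi,\bar x)=0\) means that some evaluation procedure of
\(\varphi\) satisfies LIKQ at \(\bar x\). A set \(\R_+a\cup\R_+b\) with
\(a,b\ne0\) is called a \emph{hinge} with generators \(a\) and \(b\). Rays and
lines are hinges, and the empty sum of hinges is \(\{0\}\). A linear image of a
finite sum of hinges is again such a sum.

\begin{lemma}[first-order structure]\label{lem:first}
\leavevmode
\begin{enumerate}
\item If \((f,c)\) evaluates \(\varphi\) near \(\bar x\), then there are vectors
\(a,b\) and a strictly lower triangular matrix \(L\) such that
\(\varphi'(\bar x;v)=a^Tv+b^T|\zeta|\), where
\(\zeta=(J_z)_\alpha v+L|\zeta|\).
\item If LIKQ holds at \(\bar x\in M\), then \(T_{\bar x}M\) is the sum of
\(|\alpha|\) hinges, \(|\beta|\) rays and a subspace.
\end{enumerate}
\end{lemma}

\begin{proof}
Near \(\bar x\) one has \(|z_i|=\Sigma_{ii}z_i\) for \(i\notin\alpha\).
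Substituting the lines of the switching equation into each other therefore
expresses \(z\) as a \(C^1\) function of \(x\) and \(y=|z_\alpha|\). In
particular \(z_\alpha=\tilde c(x,y)\), where \(\tilde c_i\) is independent of
\(y_j\) for \(j\ge i\). Likewise \(f,g,h\) become functions
\(\tilde f,\tilde g,\tilde h\) of \((x,y)\). By the chain rule, the Jacobians of
\(\tilde c,\tilde g,\tilde h\) with respect to \(x\) at \((\bar x,0)\) are
\((J_z)_\alpha,J_g,J_h\). Taking directional derivatives gives a).

For b), complete the independent rows to a basis by the rows of a matrix \(U\).
By the implicit function theorem, the system
\[
  \tilde c(x,y)=\zeta,\qquad \tilde g_\beta(x,y)=\gamma,\qquad
  \tilde h(x,y)=0,\qquad U(x-\bar x)=u
\]
has a locally unique \(C^1\) solution \(x=\Xi(y,\zeta,\gamma,u)\). Near
\(\bar x\), the set \(M\) is therefore parametrized by
\(\Xi(|\zeta|,\zeta,\gamma,u)\) with \(\gamma\ge0\), and the parameters are
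Lipschitz functions of \(x\). Hence \(T_{\bar x}M\) consists of the vectors
\(\D\Xi(0)(|\zeta|,\zeta,\gamma,u)\) with \(\gamma\ge0\). Each \(\zeta_i\)
contributes a hinge, each \(\gamma_j\) a ray, and \(u\) a subspace.
\end{proof}

\section{Prerequisites from polyhedral geometry}\label{sec:poly}

A function \(\psi\colon\R^k\to\R\) is called \emph{piecewise linear} if it is
linear on each closed chamber of a finite arrangement of hyperplanes through the
origin. Such functions are positively homogeneous. They describe any continuous
piecewise affine function near a given point. A \emph{wall} of \(\psi\) is a
common facet of two chambers on which the gradients differ. The difference of
these gradients is the \emph{jump}, and it is normal to the wall. The union of
the walls is the set \(N(\psi)\) of points near which \(\psi\) is not linear.
The \emph{lineality space}
\[
  \Lambda(\psi)=\{v : \psi(x+tv)=\psi(x)+t\psi(v)
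  \text{ for all }x\in\R^k,\ t\in\R\}
\]
consists of the vectors on which all gradients agree, that is, of the vectors
orthogonal to all jumps. Its codimension is denoted by \(d(\psi)\).

The \emph{tangent function} at \(w\) is \(\psi_w=\psi'(w;\cdot)\). It satisfies
\(\psi(w+v)=\psi(w)+\psi_w(v)\) for small \(v\). There are finitely many
tangent functions. One has \(w\in\Lambda(\psi_w)\), and \(\psi_{w'}=\psi_w\) for
all \(w'\in\Lambda(\psi_w)\) close to \(w\).

\begin{definition}[programs]
A \emph{program} of size \(s\) for \(\psi\) is a representation
\[
  \psi(x)=a^Tx+b^T|\zeta|,\qquad \zeta=Zx+L|\zeta|,
\]
with \(Z\in\R^{s\times k}\) and \(L\) strictly lower triangular. It is
\emph{regular} if \(\rank Z=s\). The least size of a program for \(\psi\) is
denoted by \(s(\psi)\).
\end{definition}

Every piecewise linear function has a program, since it is a maximum of minima
of linear functions~\cite{Sch12}. By Lemma~\ref{lem:first}~a), the number
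\(\dfc(\psi):=\dfc(\psi,0)\) is the minimum of \(s-\rank Z\) over all programs
for \(\psi\). Applied at a point \(w\), the same lemma turns a program for
\(\psi\) into a program for \(\psi_w\), the \emph{tangent program}. Its matrix
\(Z_w\) depends only on \(\sign\zeta(w)\). It satisfies \(Z_ww=0\), because the
active switches vanish along the ray through \(w\).

\begin{lemma}[invariance]\label{lem:inv}
Let \(A\) be a linear map with \(\img A+\Lambda(\psi)=\R^k\), and let \(\chi\)
differ from \(\psi\circ A\) by a linear function. Then \(s(\chi)=s(\psi)\) and
\(d(\chi)=d(\psi)\).
\end{lemma}

\begin{proof}
Composing with a linear map and adding a linear function increase neither \(s\)
nor \(d\). Choose a linear map \(R\) with \(\img(AR-I)\subseteq\Lambda(\psi)\).
Then \(\psi-\chi\circ R\) is linear, which gives the reverse inequalities.
\end{proof}

The cones in the next lemma are real versions of those in the fan of a Bott
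tower, cf.~\cite{GK94}.

\begin{lemma}[regular programs]\label{lem:regular}
A program for \(\psi\) is regular if and only if \(x\mapsto\zeta(x)\) maps onto
\(\R^s\). In this case the following statements hold.
\begin{enumerate}
\item There are vectors \(v_i^\pm\) such that every \(x\) has a unique
representation
\begin{equation}\label{eq:coord}
  x=e+\sum_{i=1}^s(\zeta_i^+v_i^++\zeta_i^-v_i^-),\qquad
  e\in\ker Z,\ \zeta\in\R^s,
\end{equation}
and here \(\zeta=\zeta(x)\). The function \(\psi\) is linear on each of the
full-dimensional convex cones \(C_\sigma=\ker Z+\sum_i\R_+v_i^{\sigma_i}\),
\(\sigma\in\{+,-\}^s\).
\item Every piecewise linear \(\chi\) with \(N(\chi)\subseteq N(\psi)\) is
linear on each \(C_\sigma\) and has a program with the same \(Z\) and \(L\).
\item All tangent programs are regular.
\end{enumerate}
\end{lemma}

\begin{proof}
The map \(\zeta\mapsto\zeta-L|\zeta|\) is a bijection of \(\R^s\), and it sends
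\(\zeta(x)\) to \(Zx\). This proves the equivalence. Let \(R\) be a right
inverse of \(Z\) and set \(v_i^\pm=R(\pm e_i-Le_i)\), with unit vectors
\(e_i\). Then~\eqref{eq:coord} holds for some \(e\in\ker Z\) if and only if
\(Zx=\zeta-L|\zeta|\). On \(C_\sigma\) one has \(|\zeta_i|=\sigma_i\zeta_i\), so
that \(\zeta\) and \(\psi\) are linear there. This proves a).

In b), the function \(\chi\) is locally linear on the interior of the convex set
\(C_\sigma\), hence linear on \(C_\sigma\). Therefore
\(\chi(x)=\chi(e)+\sum_i(\zeta_i^+\chi(v_i^+)+\zeta_i^-\chi(v_i^-))\). The
quantities \(e\) and \(\zeta_i^\pm\) are linear in \((x,|\zeta|)\), which gives
the program.

By a), the map \(\zeta\) is open. For small \(v\), the switching vector of the
tangent program at \(w\) is \(\zeta_\alpha(w+v)\). Its range thus contains a
neighborhood of the origin, and by homogeneity it is the whole space. This
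proves c).
\end{proof}

\section{LIKQ as a complexity condition}\label{sec:complexity}

Every program satisfies \(\ker Z\subseteq\Lambda(\psi)\), and hence
\begin{equation}\label{eq:chain}
  d(\psi)\le\rank Z\le s.
\end{equation}
One might hope to reach full rank by making a program longer. The first theorem
excludes this.

\begin{theorem}[defect formula]\label{thm:defect}
Every piecewise linear \(\psi\) satisfies
\[
  \dfc(\psi)=s(\psi)-d(\psi),
\]
and every shortest program attains this defect. In particular, if any evaluation
procedure of \(\psi\) satisfies LIKQ at the origin, then every shortest program
is regular and has \(\ker Z=\Lambda(\psi)\).
\end{theorem}

\begin{proof}
By~\eqref{eq:chain}, a shortest program has defect at most \(s(\psi)-d(\psi)\).
Now consider any program with \(\rank Z>d(\psi)\). There is
\(v\in\Lambda(\psi)\) with \(Zv\ne0\). Let \(i\) be the first index with
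\((Zv)_i\ne0\), and scale \(v\) so that \((Zv)_i=1\). The point
\(x'=x-\zeta_i(x)v\) satisfies \(\zeta_j(x')=\zeta_j(x)\) for \(j<i\) and
\(\zeta_i(x')=0\). The functions \(\eta_j(x)=\zeta_j(x')\), \(j\ne i\), therefore
solve
\[
  \eta_j=Z_jx-(Zv)_j\Bigl(Z_ix+\sum_{l<i}L_{il}|\eta_l|\Bigr)
  +\sum_{l<j,\ l\ne i}L_{jl}|\eta_l|.
\]
This system is strictly triangular because \((Zv)_j=0\) for \(j<i\). Moreover,
\(\psi(x)=\psi(x')+\zeta_i(x)\psi(v)\) is linear in \((x,|\eta|)\). One obtains a
program of size \(s-1\) whose matrix has the rows \(Z_j-(Zv)_jZ_i\). These rows
annihilate \(v\), whereas \(Z_i\) does not, and together with \(Z_i\) they span
the row space of \(Z\). The rank thus drops by exactly one, and the defect is
unchanged.

Repeating this step turns a program of defect \(\kappa\) into one of rank
\(d(\psi)\) and size \(d(\psi)+\kappa\). Hence \(\kappa\ge s(\psi)-d(\psi)\).
\end{proof}

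\begin{corollary}[nonlinear data]\label{cor:nonlinear}
Every abs-smooth \(\varphi\) satisfies
\(\dfc(\varphi,\bar x)\ge\dfc(\varphi'(\bar x;\cdot))\). If
\(\varphi=f_0+\psi\circ F\) with \(f_0\) and \(F\) of class \(C^1\), and if
\begin{equation}\label{eq:transversal}
  \img\D F(\bar x)+\Lambda(\psi_w)=\R^k\qquad\text{for }w=F(\bar x),
\end{equation}
then \(\dfc(\varphi,\bar x)=s(\psi_w)-d(\psi_w)\).
\end{corollary}

\begin{proof}
The inequality is Lemma~\ref{lem:first}~a). Under~\eqref{eq:transversal}, the
functions \(\varphi'(\bar x;\cdot)\) and \(\psi_w\) have the same \(s\) and
\(d\) by Lemma~\ref{lem:inv}, which gives the lower bound. Inserting \(F(x)-w\)
into a shortest program for \(\psi_w\) and adding \(f_0+\psi(w)\) evaluates
\(\varphi\) near \(\bar x\) with \(s(\psi_w)\) switches. The rank is at least
\(d(\psi_w)\) by~\eqref{eq:chain}.
\end{proof}

Call a program \emph{irredundant} if the functions
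\(x_1,\dots,x_k,|\zeta_1|,\dots,|\zeta_s|\) are linearly independent. This can
always be arranged by repeatedly eliminating the last \(|\zeta_i|\) that occurs
in a linear dependence. For almost all weights \(b\), no further rewriting can
produce LIKQ.

\begin{theorem}[rigidity]\label{thm:rigid}
Let an irredundant program for \(\psi\) satisfy
\(N(|\zeta_i|)\subseteq N(\psi)\) for all \(i\). Then \(\dfc(\psi)=0\) if and
only if this program is regular. For fixed \(Z\) and \(L\), the inclusions hold
for all \(b\) outside a finite union of hyperplanes.
\end{theorem}

\begin{proof}
Suppose that \(\psi\) has a regular program, with switching vector \(\eta\) and
with \(v_j^\pm\) and \(C_\sigma\) as in Lemma~\ref{lem:regular}. By part b) of
that lemma all \(|\zeta_i|\), and hence all \(\zeta_i\), are linear on each
\(C_\sigma\). So \(\zeta_i\) does not change sign on any \(C_\sigma\). In
particular it vanishes on the subspace common to these cones. On the other hand
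\(\zeta_i\) takes both signs, since \(|\zeta_i|=\pm\zeta_i\) would contradict
irredundancy. Any two of the vectors \(v_j^\pm\) with different indices lie in a
common cone. Consequently there is an index \(j=j(i)\) such that
\[
  \zeta_i=\lambda_i\eta_j^+-\mu_i\eta_j^-\qquad\text{with }\lambda_i\mu_i>0 .
\]
The functions \(\zeta_i\) and \(|\zeta_i|\) span the same space as
\(\eta_j^+\) and \(\eta_j^-\). By irredundancy, \(i\mapsto j(i)\) is therefore
injective. Since \(\eta\) is surjective, so is \(\zeta\), and the given program
is regular. The converse is clear.

For the last claim, take an arrangement on whose chambers all \(|\zeta_i|\) are
linear. On a wall of some \(|\zeta_i|\), the jump of \(\psi\) is a nonzero
linear function of \(b\).
\end{proof}

\begin{example}[absolute deviations and sorting]\label{ex:basic}
Let \(\psi(x)=\sum_ib_i|a_i^Tx|\) with \(b_i\ne0\) and pairwise nonparallel
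\(a_i\ne0\). By Theorem~\ref{thm:rigid}, the defect vanishes exactly if the
\(a_i\) are linearly independent. For the total variation
\(\sum_{ij\in E}|x_i-x_j|\) of a graph, this means that the graph has no cycle.

Next let \(\psi\) be a linear combination of the sorted entries of \(x\in\R^k\)
with distinct weights. It has \(k!\) gradients, while a program of size \(s\)
produces at most \(2^s\). Since sorting networks of size \(O(k\log k)\)
exist~\cite{AKS83}, one obtains \(\dfc(\psi)=\Theta(k\log k)\).
\end{example}

The vanishing of the defect can also be tested without reference to programs.
Say that \(\psi\) \emph{splits} along a hyperplane \(H\) through the origin if
there are vectors \(v^+\) and \(v^-\) strictly on opposite sides of \(H\) with
\begin{equation}\label{eq:split}
  \psi(x+tv^\pm)=\psi(x)+t\psi(v^\pm)\qquad\text{for all }x\in H,\ t\ge0 .
\end{equation}
The next lemma reduces the question to one dimension less, and any splitting may
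be used for the reduction.

\begin{lemma}[splitting]\label{lem:split}
Let \(\psi\) be piecewise linear and not linear.
\begin{enumerate}
\item If \(\dfc(\psi)=0\), then \(\psi\) splits along the span of one of its
walls.
\item If \(\psi\) splits along \(H\), then \(\dfc(\psi)=0\) if and only if
\(\dfc(\psi|_H)=0\).
\end{enumerate}
\end{lemma}

\begin{proof}
a) Take a shortest program. By Lemma~\ref{lem:regular}~a), the
identity~\eqref{eq:split} holds with \(H=\ker Z_1\) and \(v^\pm=v_1^\pm\). For
almost all \(x\in H\), the gradient of \(\psi\) at \(x+tv^\pm\) exists and does
not depend on \(t>0\). Suppose that \(H\) is not the span of a wall. Then
\(\psi\) is linear near almost all points of \(H\), so the two gradients agree.
Thus all gradients of \(\psi\) take the value \(\psi(v^+)\) on \(v^+\). This
gives \(v^+\in\Lambda(\psi)=\ker Z\subseteq H\), a contradiction.

b) By~\eqref{eq:split}, \(\psi_{v^+}(x+tv^+)=\psi(x)+t\psi(v^+)\) for \(x\in H\)
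and \(t\in\R\). If \(\dfc(\psi)=0\), then
\(\dfc(\psi|_H)=\dfc(\psi_{v^+})=0\) by Lemmas~\ref{lem:inv}
and~\ref{lem:regular}~c). Conversely, let \(H=\ker\ell\) and scale \(v^\pm\) so
that \(\ell(v^\pm)=\pm1\). Then
\(\psi(x)=\psi(x')+\ell(x)^+\psi(v^+)+\ell(x)^-\psi(v^-)\), where
\[
  x'=Px-\tfrac12|\ell(x)|(v^++v^-)\in H,\qquad
  Px=x-\tfrac12\ell(x)(v^+-v^-).
\]
Insert \(x'\) into a regular program for \(\psi|_H\) with matrix \(Z\). The
resulting program has the rows \(\ell\) and \(ZP\). They are independent because
\(P\) is a projection onto \(H\).
\end{proof}

A \emph{Lov\'asz extension}~\cite{Lov83} is a function on \(\R^k\) that is linear
on each of the \(k!\) cones \(x_{i_1}\le\dots\le x_{i_k}\). For this class the
recursion can be solved explicitly.

\begin{definition}[comparator forests]
A \emph{comparator network} starts with the \emph{wires} \(x_1,\dots,x_k\), each
of which forms a component of its own. A comparator takes two existing wires
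\(\omega,\omega'\), merges their components, and adds the wires
\(\max(\omega,\omega')\) and \(\min(\omega,\omega')\) to the merged component.
All earlier wires remain available. The network is a \emph{forest} if each
comparator takes its inputs from two different components.
\end{definition}

\begin{theorem}[classification of Lov\'asz extensions]\label{thm:forest}
A Lov\'asz extension has defect zero if and only if it is a linear combination of
the wires of a comparator forest.
\end{theorem}

\begin{proof}
A network gives a program with one switch \(\zeta_j=\omega-\omega'\) for each
comparator. In a forest, let \(S\subseteq[k]\) index the variables in the
component of \(\omega\) just before the \(j\)-th comparator. Adding \(t\one_S\)
to \(x\) adds \(t\) to all wires of this component and leaves the other existing
wires unchanged. Hence \((Z\one_S)_l=0\) for \(l<j\) and \((Z\one_S)_j=1\). As
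this holds for every \(j\), the program is regular.

The converse is proved by induction on \(k\). Linear functions need no
comparator. Otherwise Lemma~\ref{lem:split} shows, after renumbering, that
\(\psi\) splits along \(H=\{x_1=x_2\}\) and that \(\chi=\psi|_H\) has defect
zero. Write \(x_0\) for the common value of \(x_1\) and \(x_2\) on \(H\). Then
\(\chi\) is a Lov\'asz extension in \(x_0,x_3,\dots,x_k\).

\emph{Decomposition of \(\chi\).} Let \(\Gamma\) be the graph on
\(\{0,3,\dots,k\}\) in which \(ab\) is an edge if \(\chi\) has a wall in
\(\{x_a=x_b\}\). Let \(K_1,\dots,K_r\) be the connected components that remain
after deleting the vertex \(0\). Use the coordinates \(x_0\) and
\(y_a=x_a-x_0\). The partial gradient of \(\chi\) with respect to \(y_{K_j}\)
jumps only across hyperplanes \(y_a=y_b\) or \(y_a=0\) with \(a,b\in K_j\). It
therefore depends on \(y_{K_j}\) alone, and
\[
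  \chi=x_0\,\chi(\one)+\sum_{j=1}^r\chi_j(x_{K_j}-x_0\one).
\]
The \(j\)-th term of the sum is a Lov\'asz extension in the fewer than \(k\)
variables \((x_0,x_{K_j})\). Up to a linear function, it is the tangent function
of \(\chi\) at a point with \(y_{K_j}=0\) and otherwise generic coordinates. It
has defect zero by Lemmas~\ref{lem:inv} and~\ref{lem:regular}~c). By induction it
is a linear combination of the wires of a forest on \((x_0,x_{K_j})\).

\emph{The splitting vectors.} Let \(v\in\{v^+,v^-\}\), and let \(W\) be a wall of
\(\chi\) in \(\{x_a=x_b\}\). By~\eqref{eq:split}, the \((k-1)\)-dimensional cone
\(W+\R_+v\) lies in \(N(\psi)\). Its span is therefore a hyperplane
\(\{x_i=x_l\}\) that contains \(v\) and meets \(H\) in \(\{x_a=x_b\}\). This
forces \(v_a=v_b\) if \(a,b\ne0\), and \(v_b\in\{v_1,v_2\}\) if \(a=0\). Hence
\(v\) is constant on each \(K_j\). If \(K_j\) is adjacent to \(0\), the constant
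equals \(v_i\) for some \(i=i(j,v)\in\{1,2\}\). Otherwise put \(i(j,v)=1\) and
note that \(\one\in\Lambda(\chi_j)\).

\emph{Assembly.} A point on the same side of \(H\) as \(v\) has the form
\(x=x'+tv\), where \(x'\in H\) and \(t\ge0\) depend linearly on \(x\). With
\(i=i(j,v)\), the preceding paragraph gives
\[
  \chi_j(x'_{K_j}-x'_0\one)=\chi_j(x_{K_j}-x_i\one)
\]
if \(K_j\) is adjacent to \(0\). Otherwise the same identity holds up to a
multiple of \(t\). Let \(\omega_j\) equal \(x_{i(j,v^\pm)}\) on the side of
\(v^\pm\). It is one of the four functions \(x_1\), \(x_2\), \(\max(x_1,x_2)\)
and \(\min(x_1,x_2)\). By~\eqref{eq:split}, the difference
\(\psi(x)-\sum_j\chi_j(x_{K_j}-\omega_j\one)\) is linear on both sides of \(H\).
It is thus a combination of \(x_1,\dots,x_k\) and \(\max(x_1,x_2)\). Now compare
\(x_1\) with \(x_2\), and then run the \(j\)-th forest with \(\omega_j\) in place
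of \(x_0\), for \(j=1,\dots,r\). Since the \(K_j\) are disjoint, the result is a
forest, and \(\psi\) is a combination of its wires.
\end{proof}

\section{LIKQ in extended formulations}\label{sec:extended}

Problems are commonly rewritten with the help of new variables and constraints.
To cover objectives and constraints at once, this section deals with sets, and a
function is represented by its epigraph.

\begin{definition}[LIKQ formulation]\label{def:formulation}
Let \(\bar x\in X\subseteq\R^n\) and \(\pi(x,u)=x\). An \emph{LIKQ formulation of
\(X\) at \(\bar x\)} consists of an abs-smooth feasible set
\(M\subseteq\R^n\times\R^m\) and a point \((\bar x,\bar u)\in M\) at which LIKQ
holds, such that \(\pi(M)\) agrees with \(X\) near \(\bar x\) and
\begin{equation}\label{eq:exact}
  \pi(T_{(\bar x,\bar u)}M)=T_{\bar x}X .
\end{equation}
\end{definition}

The numbers of variables, switches and constraints are arbitrary, and \(M\) may
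depend on \(\bar x\). An evaluation procedure of \(\varphi\) that satisfies LIKQ
gives a formulation of \(\epi\varphi\) through the inequality
\(t-\varphi(x)\ge0\). Smooth formulations with LICQ are included as well. So are
MPCC formulations with MPCC-LICQ, since \(0\le G\perp H\ge0\) can be written as
\(z=G-H\), \(G+H-|z|=0\).

\begin{remark}[role of the tangent condition]
Condition~\eqref{eq:exact} says that every first-order direction of the original
problem is visible in the new one. It holds whenever each \(x\in X\) near
\(\bar x\) has a lift \((x,u)\in M\) with \(\|u-\bar u\|=O(\|x-\bar x\|)\). This
is the case for slacks and for any other variables that can be chosen as
Lipschitz functions of \(x\). Some condition of this kind is needed. Selector
variables with \(u_i(1-u_i)=0\) tear a union of sets into disjoint pieces, and
every local minimizer on a single piece then becomes a local minimizer of the
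new problem.
\end{remark}

By Lemma~\ref{lem:first}~b), \emph{if \(X\) has an LIKQ formulation at
\(\bar x\), then \(T_{\bar x}X\) is a sum of hinges.} All obstructions for
nonconvex sets below rest on the following property of such sums.

\begin{lemma}[hinges at a point]\label{lem:hinge}
Let \(C=V_1+\dots+V_r\) be a sum of hinges and \(w=w_1+\dots+w_r\) with
\(w_i\in V_i\). If \(w_i\ne0\), then \(T_wC\) contains the line \(\R w_i\). If
\(w_i=0\), then \(T_wC\) contains \(V_i\).
\end{lemma}

\begin{proof}
In the first case \(w+tw_i\in C\) for \(t\ge-1\). In the second case
\(w+V_i\subseteq C\).
\end{proof}

Let \(B\colon2^{[k]}\to\{0,1\}\) be a nonconstant monotone Boolean function. A
\emph{minterm} is a minimal set \(S\) with \(B(S)=1\), and a \emph{maxterm} is a
minimal set \(T\) with \(B([k]\setminus T)=0\). With \(\pos x=\{i:x_i>0\}\), put
\[
  \psi_B(x)=\max_{S\text{ minterm}}\ \min_{i\in S}x_i,\qquad
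  X_B=\{x:\psi_B(x)\le0\}=\{x:B(\pos x)=0\}.
\]
The functions \(\psi_B\) are exactly the expressions built from the coordinates
with \(\min\) and \(\max\). The sets \(X_B\) are exactly those described by
joining conditions \(x_i\le0\) with ``and'' and ``or''. The function \(B\) is
\emph{read-once} if it has an and/or-formula in which no variable occurs twice.
By~\cite{Gur77,Kar+93}, this is the case if and only if
\begin{equation}\label{eq:gurvich}
  |S\cap T|=1\qquad\text{for every minterm \(S\) and every maxterm \(T\).}
\end{equation}

\begin{theorem}[min-max functions and logical constraints]\label{thm:readonce}
The following statements are equivalent.
\begin{enumerate}
\item \(B\) is read-once.
\item \(\dfc(\psi_B)=0\).
\item \(X_B\) has an LIKQ formulation at each of its points.
\item \(\epi\psi_B\) has an LIKQ formulation at each of its points.
\item Every tangent cone of \(X_B\) is a sum of hinges.
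\end{enumerate}
\end{theorem}

\begin{proof}
A read-once formula is a comparator forest, so a) implies b). Given b), a
shortest program satisfies LIKQ everywhere by Theorem~\ref{thm:defect} and
Lemma~\ref{lem:regular}~c). This gives d). It also gives c): since
\(\one\in\Lambda(\psi_B)=\ker Z\), the rows of the active switches annihilate
\(\one\), whereas the row of the constraint \(\psi_B\le0\) does not. Each of c)
and d) implies e), because \(\epi\psi_B=\{(x,t):x-t\one\in X_B\}\) is linearly
isomorphic to \(X_B\times\R\).

Assume e), and suppose that \(B\) is not read-once. A minterm always meets a
maxterm, so by~\eqref{eq:gurvich} there are a minterm \(S\) and a maxterm \(T\)
such that \(Q=S\cap T\) has at least two elements. Let
\(G=[k]\setminus(S\cup T)\). The point
\(\one_{S\setminus T}-\one_{T\setminus S}\) belongs to \(X_B\). Projecting the
tangent cone at this point to the coordinates in \(Q\cup G\) shows that
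\[
  C=\{x\in\R^{Q\cup G} : B((S\setminus T)\cup\pos x)=0\}
\]
is a sum of hinges \(V_1+\dots+V_r\). Let \(P\) be the projection onto \(\R^Q\),
and let \(O\) be the nonpositive orthant of \(\R^Q\).

Consider \(w=\one_G\). One has \((S\setminus T)\cup G=[k]\setminus T\). Since
\(T\) is a maxterm, \(B\) vanishes on this set and becomes \(1\) when any element
of \(Q\) is added. Hence \(w\in C\) and \(T_wC=P^{-1}(O)\). Write
\(w=\sum_iw_i\) with \(w_i\in V_i\) and apply Lemma~\ref{lem:hinge}. If
\(w_i\ne0\), then \(Pw_i=0\), since \(O\) contains no line. In this case
\(PV_i\) is a ray or \(\{0\}\). If \(w_i=0\), then \(PV_i\subseteq O\), so that
\(PV_i+O=O\). It follows that \(PC+O\) is convex.

On the other hand, by monotonicity a vector \(x_Q\) lies in \(PC\) if and only if
\(B((S\setminus T)\cup\pos x_Q)=0\). Since \(S\) is a minterm, this means
\(\pos x_Q\ne Q\). Thus \(PC+O\) is the complement of the open positive orthant
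of \(\R^Q\). This set is not convex for \(|Q|\ge2\), a contradiction.
\end{proof}

\begin{example}[quantiles]
For the \(r\)-th largest of \(k\) numbers, the minterms are the sets of size
\(r\) and the maxterms are the sets of size \(k-r+1\). So
condition~\eqref{eq:gurvich} holds only for the maximum and the minimum. Every
other quantile has a point without an LIKQ formulation. The same is true for the
requirement that at least \(r\) of \(k\) inequalities hold, where \(1<r<k\).
Sampled chance constraints are of this type.
\end{example}

\begin{remark}[finding the formulation]
Monotone read-once formulas can be reconstructed in polynomial time from their
values~\cite{AHK93}. Whenever the statements of Theorem~\ref{thm:readonce} hold,
a regular program can therefore be found in polynomial time by evaluating
\(\psi_B\) on \(\{0,1\}^k\).
\end{remark}

For convex functions a formulation always exists, and the question is its size.

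\begin{theorem}[convex functions]\label{thm:convex}
Let \(\psi\) be convex, piecewise linear and not linear, and let \(\nu\) be the
number of facets of the polytope \(\partial\psi(0)\). Every LIKQ formulation of
\(\epi\psi\) at the origin satisfies \(2|\alpha|+|\beta|\ge\nu\). There is an
LIKQ formulation with \(\nu\) inequalities and no switches.
\end{theorem}

\begin{proof}
The cone \(\epi\psi\) is polar to the cone over
\(\partial\psi(0)\times\{-1\}\). Modulo its largest subspace \(E\), it therefore
has \(\nu\) extreme rays, with generators \(\rho_1,\dots,\rho_\nu\). By
Lemma~\ref{lem:first}~b) and~\eqref{eq:exact}, a formulation provides
\(2|\alpha|+|\beta|\) vectors that generate \(\epi\psi\) modulo \(E\). Each
extreme ray must occur among them.

Conversely, consider the linear system \((x,t)=e+\sum_ju_j\rho_j\), \(u\ge0\), in
the variables \(x\), \(t\), \(u\) and \(e\in E\). It satisfies LICQ at every
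feasible point. Its feasible set is a closed convex cone that projects onto
\(\epi\psi\), which gives~\eqref{eq:exact}.
\end{proof}

\begin{example}[largest entries and total variation]\label{ex:tv}
Let \(\psi\) be the sum of the \(r\) largest of \(k\) numbers, where
\(2\le r\le k-2\). Then
\(\partial\psi(0)=\{y\in[0,1]^k:\one^Ty=r\}\) has \(2k\) facets. Defect zero would
give a formulation with \(2|\alpha|+|\beta|=2(k-1)+1\), which is impossible. So
no evaluation procedure satisfies LIKQ at the origin, although a formulation with
\(2k\) inequalities does.

Now let \(\psi\) be the total variation on the \(m\times m\) grid, with \(m\ge3\)
odd. If a nonempty proper set \(S\) of pixels and its complement are both
connected, then \((\one_S,\psi(\one_S))\) spans an extreme ray of \(\epi\psi\)
modulo constants. Indeed, if \(\one_S=y+y'\) and
\(\psi(\one_S)=\psi(y)+\psi(y')\), then the triangle inequality is tight on each
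edge. Hence \(y\) is a constant plus a nonnegative multiple of \(\one_S\).

To count such sets, put the top row into \(S\) and the bottom row into the
complement. Number the columns from \(0\). In the remaining rows, put the columns
congruent to \(0\) modulo \(4\) into \(S\) and those congruent to \(2\) into the
complement. Each pixel that is left has a neighbor in both sets and can be
assigned freely. Every LIKQ formulation at a constant image therefore has
\[
  2|\alpha|+|\beta|\ \ge\ 2^{(m-1)(m-2)/2},
\]
whereas the usual program has \(2m(m-1)\) switches.
\end{example}

\section{Genericity of LIKQ for data and for functions}\label{sec:generic}

The nonsmooth structure is now kept fixed while the data
\(F\in C^\infty(\R^n;\R^k)\) vary. As in~\cite{BBSW24}, the strong Whitney
topology is used. The maps that are transversal to finitely many given subspaces
form an open and dense set~\cite[Chapter~3, Theorem~2.1]{Hir76}. Moreover, if a
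map attains a value with surjective derivative, then every map that is
\(C^1\)-close to it near that point does the same at a nearby point.

\begin{theorem}[generic data, evaluation procedures]\label{thm:data}
Let \(\psi\colon\R^k\to\R\) be piecewise linear.
\begin{enumerate}
\item If every tangent function with \(d(\psi_w)\le n\) has defect zero, then
\(\dfc(\psi\circ F,x)=0\) for all \(x\) and all \(F\) in an open and dense set.
If \(\dfc(\psi)=0\), one evaluation procedure serves for all \(x\).
\item If some tangent function with \(d(\psi_w)\le n\) has positive defect, then
for all \(F\) in a nonempty open set there is a point at which no evaluation
procedure of \(\psi\circ F\) satisfies LIKQ.
\item If \(\psi\) is convex, then for all \(y\) in a nonempty open subset of
\(\R^k\), the function \(\psi(x)+\frac12\|x-y\|^2\) has defect \(\dfc(\psi)\) at
its minimizer. For nonlinear \(\psi\), the lower bound of
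Theorem~\ref{thm:convex} holds for its epigraph at that point.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Let \(F\) be transversal to all the spaces \(\Lambda(\psi_w)\). For
\(w=F(x)\) one has \(w\in\Lambda(\psi_w)\), so~\eqref{eq:transversal} holds and
\(d(\psi_w)\le n\). Corollary~\ref{cor:nonlinear} gives the first claim. For the
second, insert \(F\) into a regular program. The active rows at \(x\) form the
matrix \(Z_w\D F(x)\). Since \(Z_w\) is surjective and \(Z_ww=0\), this matrix is
surjective if \(F\) is also transversal to the finitely many spaces
\(\ker Z_w\).

b) Choose an affine map \(F_0\) with \(F_0(0)=w\) that is transversal to
\(\Lambda(\psi_w)\). Every \(F\) close to \(F_0\) meets \(\Lambda(\psi_w)\)
transversally in a point \(w'\) close to \(w\). Since \(\psi_{w'}=\psi_w\),
Corollary~\ref{cor:nonlinear} applies.

c) The affine hull of \(\partial\psi(0)\) is parallel to
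\(\Lambda(\psi)^\perp\). Hence \(\Lambda(\psi)+\partial\psi(0)\) has interior
points. If \(y\in w+\partial\psi(0)\) with \(w\in\Lambda(\psi)\), then \(w\) is
the minimizer, because \(\partial\psi(w)=\partial\psi(0)\). One has
\(\psi_w=\psi\), and Corollary~\ref{cor:nonlinear} gives the defect. The tangent
cone of the epigraph is linearly isomorphic to \(\epi\psi\), so the count of
extreme rays is unchanged.
\end{proof}

Thus the exponential bound of Example~\ref{ex:tv} holds at the solution of the
total variation denoising problem for an open set of images \(y\).

\begin{theorem}[generic data, all formulations]\label{thm:logic}
Suppose that every nonconstant function obtained from \(B\) by fixing all but at
most \(n\) variables is read-once. Then for all \(F\) in an open and dense set,
\(F^{-1}(X_B)\) has an LIKQ formulation at each of its points. Otherwise, for all
\(F\) in a nonempty open set, both \(F^{-1}(X_B)\) and \(\epi(\psi_B\circ F)\)
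have a point without an LIKQ formulation.
\end{theorem}

\begin{proof}
Let \(F\) be transversal to all coordinate subspaces, let \(F(x)\in X_B\), and
put \(I=\{i:F_i(x)=0\}\). Then \(F_I\) is a submersion at \(x\), and
\(|I|\le n\). Fixing the other variables according to the signs of \(F(x)\) gives
a function \(B'\) on \(I\). If \(B'\) is constant, then \(x\) is an interior
point. If not, the set agrees near \(x\) with \(F_I^{-1}(X_{B'})\). Inserting
\(F_I\) into the formulation from the proof of Theorem~\ref{thm:readonce}
preserves LIKQ.

Now let \(B'\) be a nonconstant restriction to a set \(I\) with \(|I|\le n\) that
is not read-once. By Theorem~\ref{thm:readonce}, some cone \(T_wX_{B'}\) is not a
sum of hinges. Choose \(F_0\) such that \((F_0)_I\) is linear and surjective and
the other components are the constants \(\pm1\) that produce \(B'\). Every \(F\)
close to \(F_0\) has a point \(x\) at which \(F_I(x)=w\), the derivative
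\(\D F_I(x)\) is surjective, and the other components have the same signs. Near
\(x\) and \((x,0)\), the two sets are the preimages of \(X_{B'}\) under the
submersions \(F_I\) and \((x',t)\mapsto F_I(x')-t\one\). Their tangent cones have
\(T_wX_{B'}\) as a linear image, and so they are not sums of hinges.
\end{proof}

Finally, consider the space of all abs-smooth functions on \(\R^n\), with any
number of switches. The counterpart of the strong \(C^1\)-topology is the
\emph{strong Lipschitz topology}. Its basic neighborhoods of \(\varphi\) are given
by
\[
  |\tilde\varphi(x)-\varphi(x)|+\lip(\tilde\varphi-\varphi)(x)<\varepsilon(x)
  \qquad\text{for all }x,
\]
where \(\varepsilon\) is positive and continuous and \(\lip\) denotes the local
Lipschitz modulus. In this space the conclusion of~\cite{BBSW24} is reversed.

\begin{theorem}[generic failure of LIKQ]\label{thm:functions}
For \(n\ge2\), there is an open and dense set of abs-smooth functions on
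\(\R^n\) whose epigraphs have a point without an LIKQ formulation. In particular,
no evaluation procedure of such a function satisfies LIKQ everywhere.
\end{theorem}

\begin{proof}
Let \(\mu(v_1,v_2)\) be the median of \(v_1\), \(v_2\) and \(0\). The first step
is to show that \(\epi\psi\) is not a sum of hinges whenever
\(\psi\colon\R^2\to\R\) is piecewise linear and \(\psi-\mu\) has Lipschitz
constant \(\delta<\frac12\).

At \(r_1=(1,0)\), \(r_2=(0,1)\) and \(r_3=(-1,-1)\), the tangent functions of
\(\mu\) are \(\max(v_2,0)\), \(\max(v_1,0)\) and \(\max(v_1,v_2)\). Hence
\(\psi_{r_j}(v)+\psi_{r_j}(-v)\ge1-2\delta>0\) for a suitable coordinate unit
vector \(v\). Since \(r_j\in\Lambda(\psi_{r_j})\), the tangent cone
\(W_j=\epi\psi_{r_j}\) of \(\epi\psi\) at \(\rho_j=(r_j,\psi(r_j))\) is a convex
wedge. The only line through the origin that it contains is \(\R\rho_j\).
Moreover,
\[
  \psi(r_1)\le\delta<1-\delta\le\psi_{r_j}(r_1)\qquad\text{for }j=2,3,
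\]
so \(\rho_1\) lies neither in \(W_2\) nor in \(W_3\).

Suppose that \(\epi\psi\) is a sum of hinges, and decompose each \(\rho_j\) as in
Lemma~\ref{lem:hinge}. All summands of \(\rho_1\) lie on \(\R\rho_1\), so some
hinge \(V\) contains \(\rho_1\). This hinge is contained neither in \(W_2\) nor
in \(W_3\). By the lemma it therefore contains nonzero points of \(\R\rho_2\) and
of \(\R\rho_3\). A hinge cannot meet three distinct lines outside the origin,
which completes the first step.

Now let \(\varphi\) be abs-smooth. Near a point \(\bar x\) at which the number of
nonzero switching variables is maximal, their signs are constant, and so
\(\varphi\) is \(C^1\). Assume \(\bar x=0\). Let \(\theta\) be a smooth function
with compact support that equals \(1\) near \(0\). The abs-smooth functions
\[
  \varphi_\tau(x)=\varphi(x)+\tau\,\theta(x)\,\mu(x_1,x_2),\qquad\tau>0,
\]
converge to \(\varphi\) as \(\tau\to0\). It suffices to show that every
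abs-smooth \(\tilde\varphi\) with \(\lip(\tilde\varphi-\varphi_\tau)<\tau/2\)
has the asserted property.

Fix an evaluation procedure of \(\tilde\varphi\), and let
\(E=\{0\}^2\times\R^{n-2}\). Among the points of \(E\) in a small open ball around
\(0\), choose \(\tilde x\) with the largest number of nonzero switching
variables. The switches active at \(\tilde x\) then vanish on a neighborhood of
\(\tilde x\) in \(E\). By Lemma~\ref{lem:first}~a), the space \(E\) lies in the
lineality space of \(\tilde\varphi'(\tilde x;\cdot)\). The tangent cone
\(\epi\tilde\varphi'(\tilde x;\cdot)\) of \(\epi\tilde\varphi\) thus has as a
linear image the epigraph of
\[
  \psi(v_1,v_2)=\tau^{-1}\bigl(\tilde\varphi'(\tilde x;v)
  -\D\varphi(\tilde x)v\bigr),\qquad v=(v_1,v_2,0,\dots,0).
\]
The Lipschitz constant of \(\psi-\mu\) is less than \(\frac12\). By the first
step, the tangent cone is not a sum of hinges.
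\end{proof}

This does not conflict with~\cite{BBSW24}. A small perturbation of a switching
function changes \(\varphi\) only slightly in value, but it can move the kinks.
It is then not small in the Lipschitz sense.

\section{Conclusion and Outlook}\label{sec:conclusion}

Once the nonsmooth structure of a model is fixed, LIKQ is a condition on that
structure. It can be attained by an evaluation procedure exactly when one
absolute value per nonlinear direction suffices. For Lov\'asz extensions this
means a comparator forest. For min-max expressions and logical constraints it
means a read-once formula, and formulations that preserve tangent directions do
not enlarge this class. The failure of LIKQ does not by itself make optimality
hard to test, as the convex examples show. It does mean that generic data and
reformulation together cannot justify assuming LIKQ for all such models.

Three questions are left open. For an arbitrary abs-smooth function,
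Corollary~\ref{cor:nonlinear} gives only a lower bound on the defect, and
obstructions of higher order have not been studied here. It is also not settled
when local evaluation procedures with LIKQ can be joined to a global one.
Finally, the sums of hinges have been identified among convex cones and, in the
sense of Theorem~\ref{thm:readonce}, among the cones \(X_B\). A description for
all unions of polyhedral cones would decide which disjunctive constraints are
accessible to the theory based on LIKQ or MPCC-LICQ.

\end{document}
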